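# Hypergraph Clustering Based on the Best Teleportation Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Personalized PageRank on a hypergraph depends on a teleportation parameter $\alpha$. Clustering algorithms built on it try several values of $\alpha$ and keep the best sweep cut. We ask how close one can come to the best sweep cut over all $\alpha$. For graphs, the optimum can be found in polynomial time. For unweighted hypergraphs of rank $r\ge3$ and maximum degree $\Delta$ above an absolute constant, we show that the best achievable ratio is $\Theta(r\Delta)$ unless P = NP. A geometric grid of polynomial size loses a factor of at most $2r\Delta$ in conductance, and beating $c\,r\Delta$ is NP-hard for an absolute constant $c>0$. We also show that one seed can produce $2^{\Omega(n)}$ different sweep cuts as $\alpha$ varies, even in an unweighted hypergraph of rank three and bounded degree.

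## 1 Introduction

A standard way to find a cluster near a vertex is to compute its *personalized PageRank* (PPR), sort the vertices by degree-normalized value, and return the prefix of smallest conductance [2]. Takai, Miyauchi, Ikeda and Yoshida [18] extended this method to hypergraphs, using the PPR defined by the nonlinear hypergraph Laplacian [7, 15, 21].

Their algorithm runs over a geometric grid of teleportation parameters $\alpha$. They contrast it with the heat equation method [11], which inspects a continuum of vectors. However, the PPR also traces a continuous path as $\alpha$ varies, and the grid only samples that path. A sweep cut depends on the order of the entries, so continuity does not tell us what is missed between grid points.

In this work, we study the *tuning problem*: given a hypergraph and a seed, find the $\alpha$ whose PPR has the sweep cut of smallest conductance. For graphs, the PPR is one rational function of $\alpha$, and every change of order can be listed. For hypergraphs, it is only piecewise rational.

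Our results are as follows.

- For unweighted hypergraphs of rank $r$ and maximum degree $\Delta$, a grid of polynomial size solves the tuning problem within a factor $2r\Delta$ (Theorem 5).
- There are unweighted hypergraphs of rank three and bounded degree in which one seed yields $2^{\Omega(n)}$ sweep cuts, and two fixed vertices change order $2^{\Omega(n)}$ times (Theorem 9). For graphs, these numbers are $O(n^4)$ and at most $n-1$.
- For every $r\ge3$ and every $\Delta$ above an absolute constant, it is NP-hard to decide whether some $\alpha$ gives conductance $O(1/(r\Delta))$ or every $\alpha$ gives conductance $\Omega(1)$ (Theorem 11). The grid is therefore optimal up to an absolute constant factor.

The lower bounds hold for every way of breaking ties in the sweep.

Sections 2 and 3 cover related work and notation. Section 4 describes the PPR path, and Section 5 analyzes the grid. Section 6 embeds networks of rectifiers into unweighted hypergraphs. We use this embedding to count sweep cuts in Section 7 and to prove hardness in Section 8. Section 9 concludes, and the appendix contains two deferred proofs.

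## 2 Related Work

Algorithms for hypergraph PPR at a fixed $\alpha$ appear in [1, 15, 16, 18], and Yoshida [22] recently obtained almost-linear running time. He notes that passing from approximate vectors to sweep cuts requires a separate analysis. Lemma 6 gives such an analysis for entrywise relative error. The clustering analyses in [16, 18] compare the output with a target cluster under additional assumptions. Our benchmark is instead the best cut on the PPR path. We know of no earlier bound on the complexity of this path or on the tuning problem for hypergraphs.

For graphs, Boldi, Santini and Vigna [5] studied PageRank as a rational function of the damping factor. Bressan and Peserico [6] showed that rankings in directed graphs can be very sensitive to it. Gleich and Kloster [10] followed seeded PageRank along its accuracy parameter.

Exponentially long solution paths are known for support vector machines [9], the Lasso [17], and parametric flows [13]. Fearnley et al. [8] simulate piecewise linear circuits by quadratic programs with geometrically decreasing coefficients. In these settings the construction can choose numerical data freely. Here every hyperedge has weight one and the degrees are bounded, so later gates exert a non-negligible feedback on earlier ones.

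We borrow two ideas. The first is the splitting of a double cover into an unsigned and a signed graph, as in Bilu and Linial [4]. The second is the iteration of a tent map by rectifiers, as in Telgarsky [19]. We handle the feedback with the classical interval-covering argument from one-dimensional dynamics.

## 3 Preliminaries

### 3.1 Hypergraphs

Let $H=(V,E)$ be a connected unweighted hypergraph with $n\ge2$ vertices. Its *rank* is the largest size of a hyperedge. We write $d_v$ for the degree of $v$, and set $\mathrm{vol}(S)=\sum_{v\in S}d_v$ and $\nu=\mathrm{vol}(V)$. Let $\mathrm{cut}(S)$ count the hyperedges meeting both $S$ and $\overline S=V\setminus S$. The *conductance* of a nonempty proper subset $S$ is
$$\phi(S)=\frac{\mathrm{cut}(S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(\overline S)\}}\le1 .$$
Our upper bounds allow repeated hyperedges. Our constructions are *simple*: they have no repeated hyperedges and no singleton hyperedges.

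### 3.2 Personalized PageRank for hypergraphs

Fix a seed $s\in V$. For $\alpha\in(0,1)$, put $\lambda=(1-\alpha)/(2\alpha)\in(0,\infty)$, and let $x_\lambda(v)=\mathrm{pr}_\alpha(\chi_s)(v)/d_v$ be the normalized PPR.

Its definition can be stated in terms of currents. Given $x\in\mathbb R^V$, each hyperedge $e$ carries the current $\max_e x-\min_e x$. This current is drawn from the maximizers of $x$ in $e$ and delivered to the minimizers, in any proportions. Then $x=x_\lambda$ if and only if the proportions can be chosen so that
$$d_v\,x(v)=\chi_s(v)+\lambda\cdot(\text{net current into }v)\qquad(v\in V).\tag{1}$$
The solution exists, is unique, and is continuous in $\lambda$ [18, Theorem 1 and Proposition 2]. We use no other result of [18].

### 3.3 Sweep cuts

A *sweep cut* of $x$ is a nonempty proper subset of the form $\{v:x(v)>\tau\}$. A *prefix* of $x$ is a nonempty proper subset $S$ with $\min_Sx\ge\max_{\overline S}x$. Thus prefixes account for all ways of breaking ties. The optimum of the tuning problem is
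$$\Phi(H,s)=\min\{\phi(S): S\text{ is a sweep cut of }x_\lambda\text{ for some }\lambda>0\}.$$

## 4 The Path of Personalized PageRank

### 4.1 Basic properties

**Lemma 1.** *The vector $x=x_\lambda$ has the following properties.*

1. *$x>0$ and $\sum_vd_vx(v)=1$.*
2. *Every $v\ne s$ shares a hyperedge with a vertex $u$ such that $x(u)\ge(1+1/\lambda)x(v)$. In particular, $s$ is the unique maximizer.*
3. *$\max x-\min x\le n/\lambda$.*

*Proof.* Summing (1) over $V$ gives $\sum_v d_vx(v)=1$. If $x$ is not constant, the net current into its set of minimizers is positive, by connectivity. Hence $x>0$.

A vertex $v$ receives at most $\max_ex-x(v)$ from each of its $d_v$ hyperedges. Together with (1), this gives the second claim.

Summing (1) over the complement of a sweep cut shows that the cut hyperedges carry total current at most $1/\lambda$. Hence consecutive distinct values of $x$ differ by at most $1/\lambda$. ∎

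The *ranking* of a vector is the partition of $V$ into classes of equal value, ordered by value. The next two lemmas are proved in Appendix A.

**Lemma 2.** *There are an integer $B=\mathrm{poly}(\nu)$, computable from $\nu$, and a finite set $Z\subset(2^{-B},2^B)$ whose points are more than $2^{-B}$ apart, such that the ranking of $x_\lambda$ is constant on each component of $(0,\infty)\setminus Z$.*

**Lemma 3.** *For $0<\lambda\le\lambda'$ and every $v\in V$,*
$$\left|\log\frac{x_{\lambda'}(v)}{x_\lambda(v)}\right|\le\frac{3n^2\nu}{1+\lambda}\,\log\frac{\lambda'}{\lambda}.$$

### 4.2 Computation

Equation (1) is the optimality condition for minimizing
$$\frac12\sum_vd_vx(v)^2-x(s)+\frac\lambda2\sum_e\big(\max_ex-\min_ex\big)^2 .$$
With two extra variables per hyperedge, this is a convex quadratic program. For rational $\lambda$, we can therefore compute $x_\lambda$ exactly in polynomial time [14].

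**Proposition 4.** *Deciding whether $\Phi(H,s)$ is at most a given rational is in NP. If $H$ is a graph, the path has $O(n^4)$ sweep cuts, and they can be listed in polynomial time.*

*Proof.* By continuity, a sweep cut persists on an open set of parameters, and hence on a whole component in Lemma 2. That component contains a rational with $O(B)$ bits, which is a certificate.

For a graph with degree matrix $D$ and Laplacian $L$, we have $x_\lambda=(D+\lambda L)^{-1}\chi_s$. Each difference $x_\lambda(u)-x_\lambda(v)$ has a numerator of degree at most $n-1$. We isolate the $O(n^3)$ positive roots of the nonzero numerators [3] and sweep once in each resulting interval. ∎

## 5 Approximate Tuning

**Theorem 5.** *Let $H$ have rank at most $r$ and maximum degree at most $\Delta$. Algorithm 1 runs in polynomial time and returns a parameter and a sweep cut of conductance at most $2r\Delta\,\Phi(H,s)$.*

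### 5.1 Algorithm

As in [18], we scan a geometric grid. Ours is finer, and it is geometric in $\lambda$.

> **Algorithm 1.** Set $\eta=1/(7n^2\nu)$. For $\lambda=2^{-B}(1+\eta)^i$, $i=0,1,\dots$, up to the first value exceeding $2^B$, compute $x_\lambda$ and its sweep cuts. Return the cut of smallest conductance and its parameter.

### 5.2 Stability of sweep cuts

A small perturbation can reorder all vertices near the threshold of a cut. Lemma 1 shows that those outside the cut must touch its boundary, which limits the damage.

**Lemma 6.** *Let $x=x_\lambda$, and let $x'>0$ satisfy $|\log(x'(v)/x(v))|<\frac12\log(1+1/\lambda)$ for all $v$. For every prefix $S$ of $x$, some sweep cut of $x'$ has conductance at most $2r\Delta\,\phi(S)$, provided that $r\Delta\,\phi(S)\le1/2$.*

*Proof.* Let $S'=\{v:x'(v)\ge\min_Sx'\}\supseteq S$, and take $v\in S'\setminus S$. Some $w\in S$ has $x'(v)\ge x'(w)$, so $(1+1/\lambda)x(v)>x(w)$. Since $s\in S$, Lemma 1 gives a neighbor $u$ of $v$ with $x(u)>x(w)$. This forces $u\in S$.

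Thus every vertex of $S'\setminus S$ lies in a hyperedge cut by $S$. It follows that
$$\mathrm{vol}(S'\setminus S)\le(r-1)\Delta\,\mathrm{cut}(S),\qquad \mathrm{cut}(S')\le\mathrm{cut}(S)+\mathrm{vol}(S'\setminus S)\le r\Delta\,\mathrm{cut}(S).$$
As $r\Delta\,\phi(S)\le1/2$, both $S'$ and its complement have volume at least $\frac12\min\{\mathrm{vol}(S),\mathrm{vol}(\overline S)\}$. Hence $S'$ is the required sweep cut. ∎

### 5.3 Proof of Theorem 5

The grid has $O(B/\eta)$ points, each of polynomial bit length. Let $S$ be an optimal sweep cut, with parameter $\lambda$. If $r\Delta\,\phi(S)>1/2$, any output meets the bound. If $\lambda$ lies outside the range of the grid, Lemma 2 shows that $S$ is found at an endpoint.

Otherwise, take a grid point $\lambda'\in[\lambda,(1+\eta)\lambda]$. Lemma 3 gives
$$\left|\log\frac{x_{\lambda'}(v)}{x_\lambda(v)}\right|\le\frac{3}{7(1+\lambda)}<\frac12\log\left(1+\frac1\lambda\right),$$
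and Lemma 6 applies. ∎

## 6 Personalized PageRank and Rectifier Networks

In this section we build hypergraphs whose PPR has the form $c\pm z$. The background $c$ depends only on the level of a vertex in a tree. The signal $z$ solves the equations of a network with positive weights, negative weights and rectifiers.

### 6.1 Construction

Let $d=2^\kappa\ge512$ be an absolute constant, fixed in Section 7. Take integers $r\ge3$, $\Delta\ge2d$ and $h\ge1$, and let $q$ be the even number in $\{\Delta-1,\Delta\}$.

The *tree nodes* form a complete binary tree with root $o$ at level $0$ and leaves at level $h+1$. We call the $N=2^h$ nodes at level $h$ *gates*, and the leaves *feeders*. There is also a node $s$ at level $-1$, and each feeder $f$ has a *tank* $\hat f$ at level $h+2$.

A *network* consists of symmetric even integer weights $W(u,v)$ between distinct tree nodes, together with a set of *rectified* gates. We require the following.

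- **(N1)** Nonzero weights join two gates, two feeders, or a parent and its child. Parent–child weights lie in $\{0,\pm2\}$. For every $u$, we have $\sum_v|W(u,v)|\le d/4$.
- **(N2)** The tree edges from $o$ to the leftmost gate have weight $2$. All other tree edges above the gates have weight $0$.
- **(N3)** The leftmost $L_0=\kappa(h+1)+2$ gates are not rectified. In order, they form a path with weights $2$, ending at a gate $b_0$. Except at $b_0$, they have no further nonzero weights.

We call the path from $s$ through $o$ to $b_0$ the *input line*.

To obtain a hypergraph, replace each node $u$ by two *groups* of vertices, $u^+$ and $u^-$. Each group has size $1$ for $s$, size $q$ for a tree node, and size $(r-1)q$ for a tank. The seed is the vertex $s^+$.

A *positive link* between distinct tree nodes $u,v$ consists of perfect matchings $u^+v^+$ and $u^-v^-$. A *negative link* consists of perfect matchings $u^+v^-$ and $u^-v^+$. A positive *self-link* at $u$ is a perfect matching inside each of its groups. A negative self-link is one perfect matching between $u^+$ and $u^-$. Every link raises the degree of each vertex involved by one.

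The hyperedges are defined in five steps.

1. If $W(u,v)\neq0$, insert $|W(u,v)|$ links of the sign of $W(u,v)$. On each tree edge of weight $0$, insert one link of each sign.
2. Join $s^\pm$ to every vertex of $o^\pm$. For each feeder $f$, partition $f^\pm\cup\hat f^\pm$ into $q$ *feeding hyperedges*, each with one feeder vertex and $r-1$ tank vertices. Add one positive self-link at $o$ and at each feeder.
3. The vertices of tree nodes now have even degree at most $d/2$. Add pairs of self-links, one of each sign, until their degree is $d$.
4. For sibling feeders $f,g$, insert a $(\Delta-1)$-regular bipartite graph between $\hat f^+$ and $\hat g^+$, and another between $\hat f^-$ and $\hat g^-$. These are the *tank edges*.
5. For each rectified gate $u$ with parent $u^*$, delete one matching inside $u^+$. Enlarge the $q$ edges of the matching between $(u^*)^+$ and $u^-$ to triples, by adding a different vertex of $u^+$ to each.

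Step 5 preserves all degrees. Since $q>d$ is even, the matchings can be chosen edge-disjoint. The resulting hypergraph $H$ is simple and connected, with rank $r$, maximum degree $\Delta$, and $O(r\Delta N)$ vertices.

### 6.2 Background and signal

Put
$$\gamma=\frac{\lambda}{1+\lambda},\qquad t=\frac\gamma d,\qquad\rho=\frac\gamma2 .$$
We will repeatedly use $\rho\le1/2$ and $\rho^\kappa\le t$.

First omit Step 5, and consider vectors that are constant on each group. Let each feeding hyperedge treat its tank vertices equally. Then (1) is linear. Substituting the value $c_j\pm z(u)$ on $u^\pm$, where $j$ is the level of $u$, splits it into two systems.

**Background.** Links within a level do not affect $c$. With $J_j=c_{j-1}-c_j$, the equations are
$$\begin{aligned}
qc_{-1}+\lambda qJ_0&=\tfrac12,\\
dc_0&=\lambda(J_0-4J_1),\\
dc_j&=\lambda(2J_j-4J_{j+1})\qquad(1\le j\le h),\\
dc_{h+1}&=\lambda(2J_{h+1}-J_{h+2}),\\
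\Delta c_{h+2}&=\lambda J_{h+2}/(r-1).
\end{aligned}$$
Solving from the last equation upward and rescaling gives a solution with all $c_j,J_j>0$.

For $0\le j\le h$, we have $dc_{j+1}\le2\lambda J_{j+1}$. Therefore
$$\lambda J_j\le dc_j+4\lambda J_{j+1}\le(d+6\lambda)J_{j+1},$$
which gives $J_{j+1}\ge tJ_j$. The first two equations give $\frac12\le q(1+2\lambda)J_0$. Hence
$$J_h\ge t^h\,\frac{1-\gamma}{4q}.\tag{2}$$

**Signal.** Extend $W$ by setting $W(o,s)=W(o,o)=W(f,\hat f)=W(f,f)=1$ for all feeders $f$. For a tree node $u$, write $F(u)=\sum_vW(u,v)z(v)$. Its signal equation is $z(u)=tF(u)$. To account for Step 5, we rectify this equation where prescribed:
$$z(s)=\gamma z(o)+\frac{1-\gamma}{2q},\qquad z(u)=\begin{cases}t\max\{F(u),0\}&\text{if }u\text{ is rectified},\\ tF(u)&\text{otherwise}.\end{cases}\tag{3}$$

For sibling feeders $f,g$, the tank equation is
$$\Delta z(\hat f)=\lambda\left[(\Delta-1)\big(z(\hat g)-z(\hat f)\big)+\frac{z(f)-z(\hat f)}{r-1}\right].$$
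Adding and subtracting the equation for $\hat g$ gives
$$z(\hat f)\pm z(\hat g)=\theta_\pm\big(z(f)\pm z(g)\big),\tag{4}$$
where
$$\theta_+=\frac{\lambda}{(r-1)\Delta+\lambda},\qquad\theta_-=\frac{\lambda}{(r-1)\Delta+\lambda+2\lambda(r-1)(\Delta-1)}.$$
These satisfy $0<\theta_-\le\theta_+<1$ and $\theta_+\le2r\Delta\,\theta_-$.

By (4), $z(\hat f)$ is a nonnegative combination of $z(f)$ and $z(g)$ with coefficient sum less than one. After eliminating the tanks, (3) is a contraction in the maximum norm, with constant $\gamma$ at $s$ and at most $\rho$ at tree nodes. We call its unique solution the *signal*.

The *dependency graph* has $s$ and the tree nodes as its vertices. It joins two nodes if their weight is nonzero or they are sibling feeders.

**Lemma 7.** *If every path from $v$ to $s$ in the dependency graph passes through $u$, then $|z(v)|\le\rho^{\mathrm{dist}(u,v)}|z(u)|$, where $\rho^\infty=0$.*

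*Proof.* Among all such $v$, including $u$, let $M_j$ be the largest $|z(v)|$ at distance at least $j$ from $u$. Equation (3) gives $M_j\le\rho M_{j-1}$ for $j\ge1$. In particular $M_0=|z(u)|$, and the claim follows. ∎

### 6.3 The embedding

**Lemma 8.** *For every network and every $\lambda>0$, we have $z(b_0)>0$. The normalized PPR of $H$ equals $c_j\pm z(u)$ on $u^\pm$, for each node $u$ at level $j$.*

*Proof.* Lemma 7 gives $|z(o)|\le\rho|z(s)|$, so (3) yields $0<z(s)\le(1-\gamma)/q$. Let $u$ be a later node of the input line, with predecessor $u'$. Lemma 7 gives
$$|z(u)-tW(u,u')z(u')|\le\rho|z(u)| .$$
Thus positivity propagates along the line, and $z(b_0)>0$.

Let $u$ be a rectified gate. Its parent is off the input line, so $z(u^*)=0$ by (N2). By Lemma 7, the choice of $L_0$, and (2),
$$|F(u)|\le d\,z(b_0)\le d\rho^{L_0}\,\frac{1-\gamma}q\le J_h .$$

It remains to check that (1) survives Step 5. The deleted matching carried no current. Each new triple has the values $c_h+J_h$, $c_h+z(u)$ and $c_h-z(u)$ on its vertices in $(u^*)^+$, $u^+$ and $u^-$, respectively.

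If $F(u)\ge0$, then $0\le z(u)\le J_h$. The triple can therefore carry the same current as the edge it replaced, between the same two vertices.

If $F(u)<0$, then $z(u)=0$. The triple carries current $J_h$ and has two minimizers. If all this current went to $u^-$, the net current into a vertex of $u^\pm$ would be $dc_h/\lambda\pm F(u)$. Diverting the amount $-F(u)\le J_h$ to $u^+$ makes both equal to $dc_h/\lambda$, as required.

Thus (1) holds, and uniqueness finishes the proof. ∎

## 7 The Number of Sweep Cuts

**Theorem 9.** *For every $k\ge1$, there is a simple connected hypergraph of rank three, bounded degree and $O(k)$ vertices in which the PPR path of one seed has at least $2^k$ sweep cuts. Along this path, two fixed vertices change order at least $2^{k-1}$ times.*

### 7.1 A chain of folds

We attach a *chain* of new gates to $b_0$. Its layer $0$ consists of $b_0$ and a gate $a$. For $1\le j\le k$, layer $2j-1$ consists of $y_j,w_j$, and layer $2j$ consists of $w_j',p_j,\bar p_j,\ell_j,\bar\ell_j$. The gates $p_j,\bar p_j,\ell_j,\bar\ell_j$ are rectified. The weights are as follows, omitting those with index $k+1$:
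$$\begin{gathered}
W(b_0,a)=d/8,\qquad W(a,y_1)=64,\qquad W(b_0,y_1)=-4,\qquad W(b_0,w_1)=2,\\
W(y_j,p_j)=W(y_j,\ell_j)=2,\qquad W(y_j,\bar p_j)=W(y_j,\bar\ell_j)=-2,\\
W(p_j,y_{j+1})=W(\bar p_j,y_{j+1})=8,\qquad W(w_j',y_{j+1})=-4,\\
W(w_j,w_j')=W(w_j',w_{j+1})=2 .
\end{gathered}$$

Let $\zeta$ solve the equations (3) of the new gates with the boundary value $\zeta(b_0)=1$. By contraction, $\zeta$ is unique and continuous in $\gamma$. If the chain meets the rest of a network only at $b_0$, positive homogeneity gives $z=z(b_0)\zeta$ on the chain.

**Lemma 10.** *Let $d$ be a sufficiently large absolute constant. For every $\sigma\in\{\pm1\}^k$, there is $\gamma\in[1/8,7/8]$ such that*
$$\sigma_j\zeta(y_j)\ge t^{2j-1}/8\qquad(1\le j\le k).$$
*Moreover, $\zeta(y_k)$ changes sign at least $2^{k-1}$ times as $\gamma$ varies.*

*Proof.* All implied constants below are independent of $d$, $k$ and $j$. Let $M_i$ be the largest $|\zeta|$ in layers $i$ and beyond. Then $M_0=1$. Outside layer $0$, the absolute weights at a gate sum to at most $100$, so $M_{i+1}\le100tM_i$. In particular, $M_i$ is attained in layer $i$.

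Write $\xi_j=\zeta(y_j)/\zeta(w_j)$. The equations for the first gates give
$$\zeta(a)=\gamma/8+O(t^2),\qquad\zeta(w_1)=t\big(2+O(t^2)\big),\qquad\zeta(y_1)=t\big(8\gamma-4+O(t^2)\big).$$

Now suppose that $\mu=\zeta(w_j)>0$ and $|\xi_j|\le1$ for some $j<k$. Then $M_{2j-1}=\mu$, so $M_{2j+1}=O(t^2\mu)$ and $M_{2j+2}=O(t^3\mu)$. The equations of layer $2j$ give
$$\zeta(w_j')=2t\mu\big(1+O(t^2)\big),\qquad\zeta(p_j)+\zeta(\bar p_j)=2t\mu\big(|\xi_j|+O(t^2)\big).$$
Those of layer $2j+1$ then give
$$\zeta(w_{j+1})=4t^2\mu\big(1+O(t^2)\big),\qquad\zeta(y_{j+1})=4t^2\mu\big(4|\xi_j|-2+O(t^2)\big).$$

Since $t\le1/d$, we can fix $d$ so that
$$\zeta(w_1)\ge t,\qquad|\xi_1-(4\gamma-2)|\le\tfrac14,$$
and so that, whenever $\zeta(w_j)>0$ and $|\xi_j|\le1$,
$$\zeta(w_{j+1})\ge t^2\zeta(w_j),\qquad\big|\xi_{j+1}-(4|\xi_j|-2)\big|\le\tfrac14.\tag{5}$$

We use the following elementary fact. If the image of an interval under a continuous function contains a compact interval, then some compact subinterval maps exactly onto that interval.

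On $[1/8,7/8]$, the function $\xi_1$ takes values below $-1$ and above $1$. Choose a subinterval $I_1$ with $\xi_1(I_1)=[-1,1]$. Given $I_j$ with $\xi_j(I_j)=[-1,1]$, choose $I_j'\subseteq I_j$ with $\xi_j(I_j')=\sigma_j[1/8,7/8]$. If $j<k$, then (5) shows that $\xi_{j+1}$ is continuous on $I_j'$ and takes values below $-1$ and above $1$ there. We can therefore continue with a subinterval $I_{j+1}\subseteq I_j'$.

For $\gamma\in I_k'$, we have $\sigma_j\xi_j\ge1/8$ and $\zeta(w_j)\ge t^{2j-1}$ for all $j$. This proves the first claim. The intervals $I_k$ for different $(\sigma_1,\dots,\sigma_{k-1})$ are disjoint, and $\zeta(y_k)$ takes both signs on each. This proves the second. ∎

### 7.2 Proof of Theorem 9

Take $r=3$ and $\Delta=2d$, and let the network consist of the input line and the chain. It uses $L_0+7k+1=O(h+k)$ gates, so we can choose $N=2^h=O(k)$.

By Lemmas 8 and 10, for each $\sigma$ there is a parameter at which the sweep cut $\{x_\lambda>c_h\}$ contains $y_j^{\sigma_j}$ and avoids $y_j^{-\sigma_j}$ for every $j$. These $2^k$ cuts are distinct. For the last assertion, take one vertex from each of $y_k^+$ and $y_k^-$. ∎

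## 8 Hardness of Tuning

**Theorem 11.** *There is an absolute constant $d$ such that the following holds for all fixed $r\ge3$ and $\Delta\ge11d^2$. Given a seed in a simple connected unweighted hypergraph of rank $r$ and maximum degree $\Delta$, it is NP-hard to distinguish between these cases:*

- **Yes:** *for some $\alpha\in(0,1)$, a sweep cut has conductance at most $6d/(r\Delta)$.*
- **No:** *for every $\alpha\in(0,1)$, every prefix has conductance at least $1/(5d)$.*

*Hence the decision version of tuning is NP-complete, and approximating $\Phi(H,s)$ within any factor below $r\Delta/(30d^2)$ is NP-hard.*

### 8.1 Reduction

We reduce from 3-SAT with at most four occurrences of each variable, which is NP-complete [20]. Let the formula have $k$ variables and $m$ clauses. Set
$$L_1=\kappa(2k+1),\qquad L_2=L_1+m+\kappa(L_1+m+2h+2)+\lceil\log_2(4r\Delta)\rceil .$$
Start with the input line and the chain. The gates $\ell_j$ and $\bar\ell_j$ represent the $j$th variable and its negation. Add the following.

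- A path of gates $b_0,b_1,\dots,b_{L_2}$ with weights $2$.
- A rectified gate $C_j$ for the $j$th clause. It has weight $2$ to $b_{L_1+j}$ and weight $-2$ to the gate of each of its literals.
- Weights between feeders. Number all gates $1,\dots,N$, and let $f_i,g_i$ be the children of gate $i$. For $i\ge2$, set $W(f_i,f_{\lfloor i/2\rfloor})=W(g_i,g_{\lfloor i/2\rfloor})=2$.
- Weights from gates to their feeders. Set $(W(i,f_i),W(i,g_i))=(2,-2)$ if $i$ is a clause gate, and $(2,2)$ if $i=b_{L_2}$.

This uses $O(k+m+h+\log(r\Delta))$ gates. We can therefore take $N=2^h=O(k+m+\log(r\Delta))$, and (N1)–(N3) hold.

Write $i\sim i'$ if one index is the integer half of the other. This relation defines a tree of degree at most three and diameter at most $2h$.

### 8.2 Signals in the tanks

**Lemma 12.** *If the formula is satisfiable, then for some $\lambda$ all tanks have positive signal. If it is unsatisfiable, then $z(\hat f_i)>0>z(\hat g_i)$ for every $i$ and every $\lambda$.*

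*Proof.* Put $P_i=z(f_i)+z(g_i)$ and $Q_i=z(f_i)-z(g_i)$. By (3) and (4),
$$\begin{aligned}
P_i&=t\Big[(1+\theta_+)P_i+2\sum_{i'\sim i}P_{i'}+4z(i)\,\mathbf 1\{i=b_{L_2}\}\Big],\\
Q_i&=t\Big[(1+\theta_-)Q_i+2\sum_{i'\sim i}Q_{i'}+4z(i)\,\mathbf 1\{i\text{ is a clause gate}\}\Big].
\end{aligned}$$
The gates attached to feeders satisfy $z(b_{L_2})=2t\big(z(b_{L_2-1})+P_{b_{L_2}}\big)$ and
$$z(C_j)=2t\max\Big\{0,\ z(b_{L_1+j})+Q_{C_j}-\sum_{\ell\in C_j}z(\ell)\Big\}.\tag{6}$$

Regard $z(b_0)>0$ and the values $z(C_j)\ge0$ as given. The unknowns $P_i$, $Q_i$ and $z(b_j)$ for $j\ge1$ then solve a linear fixed-point system. Its coefficients and inputs are nonnegative, and its row sums are at most $12t\le\rho$. Hence all these unknowns are nonnegative, and each is at least $t$ times any other quantity appearing in its equation. In particular,
$$z(b_j)\ge t^jz(b_0),\qquad P_i>0.\tag{7}$$

The $P_i$ and the $z(b_j)$ with $j>L_1+m$ depend on the other unknowns only through $z(b_{L_1+m})$, which is at most $z(b_0)$. Applying the proof of Lemma 7 to this subsystem gives
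$$P_i\le\rho^{L_2-L_1-m}z(b_0)\le\frac{t^{L_1+m+2h+2}}{4r\Delta}\,z(b_0).\tag{8}$$

*Unsatisfiable case.* Fix any $\lambda$, and set the $j$th variable to true exactly when $z(y_j)>0$. Clause gates have nonnegative signals and act on literal gates with negative weights. Therefore
$$0\le z(\ell_j)\le2t\max\{z(y_j),0\},\qquad0\le z(\bar\ell_j)\le2t\max\{-z(y_j),0\}.$$
Thus every false literal has signal zero.

Some clause $C_j$ has only false literals. For this clause, (6) and (7) give $z(C_j)\ge t^{L_1+m+1}z(b_0)$. Propagating along $\sim$ yields
$$Q_i\ge t^{L_1+m+2h+2}z(b_0)\qquad\text{for all }i.$$
By (8) and $\theta_+\le2r\Delta\,\theta_-$, we obtain $0<\theta_+P_i<\theta_-Q_i$. The claim now follows from (4).

*Satisfiable case.* Choose $\gamma$ by Lemma 10 for the sign pattern of a satisfying assignment. Set all weights at the clause gates to zero, and let $z$ temporarily denote the signal of this modified network.

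Its clause gates have signal zero, and all $Q_i$ vanish. On the chain we have $z=z(b_0)\zeta$, so every true literal has signal at least
$$t^{2k}z(b_0)/4\ge t^{2k+1}z(b_0).$$
On the other hand, Lemma 7 gives
$$z(b_{L_1+j})\le\rho^{L_1}z(b_0)\le t^{2k+1}z(b_0).$$
Thus (6) holds with $z(C_j)=0$ for every $j$. Restoring the weights changes no other equation, so by uniqueness $z$ is also the signal of the original network. Equations (4) and (7) now give $z(\hat f_i)=z(\hat g_i)=\theta_+P_i/2>0$. ∎

### 8.3 Proof of Theorem 11

Let $R$ be the set of tank vertices, and let $T=V\setminus R$. Then
$$\mathrm{vol}(T)\le8Nqd,\qquad\mathrm{vol}(R)=4Nq(r-1)\Delta .$$

Suppose that the formula is satisfiable. By Lemmas 8 and 12, for some $\lambda$ the sweep cut $S=\{x_\lambda>c_{h+2}\}$ contains all plus groups of tanks and avoids all minus groups of tanks. It cuts no tank edge, and every other hyperedge meets $T$. Hence
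$$\phi(S)\le\frac{\mathrm{vol}(T)}{\mathrm{vol}(R)/2}\le\frac{4d}{(r-1)\Delta}\le\frac{6d}{r\Delta}.$$

Suppose that the formula is unsatisfiable, and let $S$ be a prefix of any $x_\lambda$. By Lemmas 8 and 12, every tank edge has one endpoint strictly above $c_{h+2}$ and one strictly below. A prefix either contains no vertex below this value or contains every vertex above it. Therefore one of $S$ and $\overline S$ contains no whole tank edge. Call that set $U$. We have
$$(\Delta-1)|U\cap R|\le\mathrm{cut}(U).\tag{9}$$
A hyperedge cut by $U\cap T$ but not by $U$ is a feeding hyperedge contained in $U$. Feeding hyperedges are disjoint, so
$$\mathrm{cut}(U\cap T)\le\mathrm{cut}(U)+|U\cap R|\le2\,\mathrm{cut}(U).\tag{10}$$

To bound $\mathrm{vol}(U\cap T)$, we construct an auxiliary flow. On each tree edge, choose one link left unchanged by Step 5, and send one unit down each of its edges. Send one unit down each edge at $s^\pm$. Finally, send two units from each feeder vertex into $R$ through its feeding hyperedge.

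Each vertex of a tree node has net outflow $1$, and $s^\pm$ has net outflow $q$. Thus every $v\in T$ has net outflow at least $d_v/d$. No hyperedge carries more than two units, so
$$\mathrm{vol}(U\cap T)\le2d\,\mathrm{cut}(U\cap T).$$
Combining this with (9) and (10) gives $\mathrm{vol}(U)\le(4d+2)\,\mathrm{cut}(U)$. Hence $\phi(S)\ge1/(5d)$.

The two cases are disjoint because $r\Delta>30d^2$. Membership in NP follows from Proposition 4. ∎

### 8.4 Further consequences

**Volume bound.** With $\mu=1/2$, the algorithm of [18] stops its sweep at the first prefix of volume at least $\nu/2$. Theorem 11 also holds under this restriction, with $9d$ in place of $6d$. Indeed, the Yes cut $S$ has volume at most $\nu/2+\mathrm{vol}(T)/2$. If the sweep stops before reaching $S$, its last prefix differs from $S$ by volume at most $\mathrm{vol}(T)/2$. That prefix cuts at most $\frac32\mathrm{vol}(T)$ hyperedges, and both its sides have volume at least $\mathrm{vol}(R)/2$.

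**Running time.** For fixed $r$ and $\Delta$, the reduction has $n=O(k+m)$. Bounding the number of occurrences also increases the size of a formula only linearly. By the sparsification lemma [12], the gap problem has no $2^{o(n)}$-time algorithm under the Exponential Time Hypothesis.

**Weighted hypergraphs.** Suppose that weights are given in binary. Take $r=3$, $q=2d$ and $\Delta=11d^2\,2^{k+m}$, and replace each bipartite graph in Step 4 by a perfect matching of weight $\Delta-1$. All equations and estimates are unchanged, and $n=O(k+m)$. Hence weighted tuning is NP-hard to approximate within $2^{cn}$ for some absolute constant $c>0$.

## 9 Conclusion

We have determined, up to an absolute constant, how well the teleportation parameter of hypergraph PageRank can be tuned in polynomial time. Graphs allow exact tuning. From rank three onward, the path can contain exponentially many sweep cuts, and the factor $\Theta(r\Delta)$ attained by a grid is optimal for large $\Delta$ unless P = NP.

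The hardness concerns which cuts PageRank exposes: the same sparse cut is present in both the Yes and the No instances. We have not optimized the constant $d$, and the complexity of tuning for very small maximum degree remains open.

## References

1. K. Ameranis, A. Chen, A. DePavia, L. Orecchia, E. Tani. Hypergraph diffusions and resolvents for norm-based hypergraph Laplacians. arXiv:2307.11042.
2. R. Andersen, F. Chung, K. Lang. Using PageRank to locally partition a graph. *Internet Mathematics*, 2007.
3. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed., Chapter 10. Springer, 2006.
4. Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.
5. P. Boldi, M. Santini, S. Vigna. PageRank as a function of the damping factor. WWW 2005.
6. M. Bressan, E. Peserico. Choose the damping, choose the ranking? *J. Discrete Algorithms*, 2010.
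7. T-H. H. Chan, A. Louis, Z. G. Tang, C. Zhang. Spectral properties of hypergraph Laplacian and approximation algorithms. *J. ACM*, 2018.
8. J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of computing KKT solutions of quadratic programs. STOC 2024.
9. B. Gärtner, M. Jaggi, C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Computational Geometry*, 2012.
10. D. Gleich, K. Kloster. Seeded PageRank solution paths. arXiv:1503.00322.
11. M. Ikeda, A. Miyauchi, Y. Takai, Y. Yoshida. Finding Cheeger cuts in hypergraphs via heat equation. arXiv:1809.04396.
12. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
13. M. Klimm, P. Warode. Parametric computation of minimum-cost flows with piecewise quadratic costs. *Math. Oper. Res.*, 2022.
14. M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Comput. Math. Math. Phys.*, 1980.
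15. P. Li, N. He, O. Milenkovic. Quadratic decomposable submodular function minimization: theory and practice. arXiv:1902.10132.
16. M. Liu, N. Veldt, H. Song, P. Li, D. Gleich. Strongly local hypergraph diffusions for clustering and semi-supervised learning. WWW 2021.
17. J. Mairal, B. Yu. Complexity analysis of the Lasso regularization path. ICML 2012.
18. Y. Takai, A. Miyauchi, M. Ikeda, Y. Yoshida. Hypergraph clustering based on PageRank. KDD 2020. arXiv:2006.08302.
19. M. Telgarsky. Benefits of depth in neural networks. COLT 2016.
20. C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 1984.
21. Y. Yoshida. Cheeger inequalities for submodular transformations. SODA 2019.
22. Y. Yoshida. Solving hypergraph Laplacian systems in almost-linear time. arXiv:2604.27651.

## Appendix A: Proofs for Section 4.1

We contract classes of equal value, as Ikeda et al. [11] do for the heat equation. For an ordered partition $\pi$ of $V$, form a multigraph on its classes. Each hyperedge meeting at least two classes contributes an edge between the highest and the lowest class that it meets. Let $L_\pi$ be the Laplacian of this multigraph, and let $D_\pi$ be the diagonal matrix of class volumes. Define
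$$X^\pi_\lambda=(D_\pi+\lambda L_\pi)^{-1}\chi_{[s]},$$
where $[s]$ is the class of $s$. If $\pi$ is the ranking of $x_\lambda$, summing (1) over each class gives $x_\lambda(v)=X_\lambda^\pi([v])$.

*Proof of Lemma 2.* By Cramer's rule, every entry of $X^\pi_\lambda$ is a ratio of integer polynomials of degree at most $n$. The absolute values of the coefficients of each polynomial sum to at most $(3\nu)^n$. Collect these rational functions over all $\pi$, and let $Z$ be the set of positive points at which two distinct functions agree.

Each point of $Z$ is a root of a nonzero integer polynomial of degree at most $2n$, with coefficients of $O(n\log\nu)$ bits. For an integer polynomial of degree $m$ with $b$-bit coefficients, nonzero roots have modulus between $2^{-O(b)}$ and $2^{O(b)}$, and distinct roots are at least $2^{-\mathrm{poly}(m,b)}$ apart [3]. Applying these bounds to products of two of our polynomials gives $B$.

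On a component of $(0,\infty)\setminus Z$, distinct functions in the collection never meet. By continuity, each coordinate of $x_\lambda$ follows one of them throughout the component. The ranking is therefore constant. ∎

*Proof of Lemma 3.* Work on one component, with ranking $\pi$. Write $X=X_\lambda^\pi$ and $K=(D_\pi+\lambda L_\pi)^{-1}$. The matrix $K$ is nonnegative, and $KD_\pi$ has row sums one. Differentiation gives
$$\frac{\partial\log X(v)}{\partial\log\lambda}=\frac{(KD_\pi X)(v)}{X(v)}-1.\tag{11}$$

Fix a class $u$. The vector $K(u,u)X-X(u)K(\cdot,u)$ vanishes at $u$, and its image under $D_\pi+\lambda L_\pi$ is nonnegative away from $u$. It cannot have a negative minimum, so
$$K(v,u)X(u)\le K(u,u)X(v).$$
Multiply by $D_\pi(u,u)$ and sum over $u$. Since $K(u,u)D_\pi(u,u)\le1$, we obtain $(KD_\pi X)(v)\le nX(v)$. Thus (11) has absolute value at most $n$.

If $\lambda\ge2n\nu$, Lemma 1 gives $\min X\ge1/\nu-n/\lambda\ge1/(2\nu)$. As $(KD_\pi X)(v)$ is an average of entries of $X$, the absolute value of (11) is then at most
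$$\frac{\max X-\min X}{\min X}\le\frac{2n\nu}\lambda .$$

Use the first bound for $\lambda<2n\nu$ and the second otherwise. In both cases, (11) has absolute value at most $3n^2\nu/(1+\lambda)$. This bound decreases in $\lambda$, and $x_\lambda$ is continuous across the finite set $Z$. Integration proves the lemma. ∎
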